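# Closed form projections onto hyperbolicity cones: the irreducible case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the irreducible hyperbolic polynomials for which the projection onto the hyperbolicity cone is a piecewise rational function of the point and its eigenvalues. The inner product is arbitrary. Such a formula exists exactly when the polynomial arises from an orbit of the Coxeter group of an isoparametric submanifold, and one explicit formula then covers all cases. An equivalent condition is that the gradients of the eigenvalues have a locally constant Gram matrix. As a consequence, the derivative relaxations of the nonnegative orthant and of the semidefinite cone have no such formula once their degree is at least three.

## 1 Introduction

Hyperbolicity cones include the polyhedral cones and the symmetric cones, and each of them comes with a notion of eigenvalues [1, 8, 17]. For the semidefinite cone, the eigenvalues solve the projection problem: one discards the negative terms of a spectral decomposition. Nagano, Lourenço and Takeda [14] asked how far this extends.

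> For which hyperbolicity cones $\Lambda$ can the projection $P_\Lambda(x)$ be written in closed form, using $x$ and its eigenvalues?

They obtained a formula for isometric polynomials that realize every ordered vector of eigenvalues, in the norm induced by the polynomial. For other cones they developed a Frank–Wolfe method. They point out that no formula is known even for the derivative relaxations of the nonnegative orthant.

We answer the question for every irreducible polynomial, reading "closed form" as "piecewise rational". The answer involves isoparametric submanifolds, although the question assumes no symmetry and no spectral decomposition. Our contributions are as follows.

- We classify the irreducible hyperbolic polynomials with a closed form projection, for every hyperbolic direction and every inner product (Theorem 3.3). The answer stays the same if formulas may also use eigenvectors of any kind, provided these are unchanged by shifts along the hyperbolic direction.
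- We give a criterion that involves only first derivatives, and a formula that applies whenever any formula exists (Proposition 3.4).
- We prove that irreducible derivative relaxations of degree at least three have no closed form projection (Corollary 6.2).

### 1.1 Related works

Earlier projection formulas start from some structure on the space. This may be a group of symmetries, as in Lewis [12], or an isometric polynomial, as in [1, 14]. Ding, Sun and Toh [4] treat epigraphs of matrix norms, and Sanyal and Saunderson [18] study sets defined by linear inequalities on eigenvalues. Larotonda and Tam [11] identify the group-based setting with polar representations whose Weyl group is a reflection group. The sufficiency half of our theorem uses the same mechanism as these works. The main new point is necessity.

The closest rigidity result is due to Wei [21, Theorem 1.3]: a pointed hyperbolicity cone that is self-dual in the inner product induced by its polynomial is symmetric. In that inner product, the identity $\operatorname{dist}(x,\Lambda)^2=\sum_i\min(\lambda_i(x),0)^2$ forces self-duality, so it holds only for symmetric cones. Our theorem concerns all piecewise rational formulas and all inner products.

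We rely on Terng's theory of isoparametric submanifolds [19] and on Olmos' normal holonomy theorem [15]. The use of holonomy tubes to obtain flat normal bundles is due to Heintze, Olmos and Thorbergsson [9].

### 1.2 Outline of this work

Section 2 collects background. Section 3 states the main theorem and proves the formula. Section 4 derives local consequences of a closed form, and Section 5 turns them into the classification. Section 6 gives applications and limitations, and Section 7 concludes.

## 2 Preliminaries

Throughout, $V$ is $\mathbb R^n$ with an arbitrary inner product. Manifolds are real analytic, and "generic" means "in a suitable open dense subset". We use the standard facts on stratification, dimension and curve selection for semialgebraic and globally subanalytic sets [5].

For a submanifold $S\subseteq V$, we write $NS$ for its normal bundle, $N^1S$ for its unit normal bundle and $A_\xi$ for its shape operators. The tangential and normal parts of a vector $v$ are $v^T$ and $v^N$.

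### 2.1 Hyperbolic polynomials

Let $p$ be homogeneous of degree $d$ and hyperbolic along $e$, with $p(e)=1$. Thus
$$p(x-te)=\prod_{i=1}^d(\lambda_i(x)-t),\qquad \lambda_1(x)\ge\dots\ge\lambda_d(x),$$
and $\Lambda=\{\lambda_d\ge0\}$. We call $p$ *complete* if $\Lambda$ is pointed. One can always reduce to this case by splitting off the lineality space orthogonally.

The cone $\Lambda$ is convex, and each $\lambda_i$ is nondecreasing along directions in $\Lambda$ [8]. The function $\lambda_1$ is the support function of
$$K=\{c\in\Lambda^*:\langle c,e\rangle=1\},$$
which spans $V$ when $p$ is complete.

Let $\Omega$ be the set of points with $d$ distinct eigenvalues. It is open and dense if $p$ is square-free. On $\Omega$ the eigenvalues are analytic and, with $p^{(1)}$ the derivative of $p$ along $e$,
$$\nabla\lambda_i(x)=\frac{\nabla p(x-\lambda_i(x)e)}{p^{(1)}(x-\lambda_i(x)e)}\in K,\qquad \langle\nabla\lambda_i(x),x\rangle=\lambda_i(x).\tag{2.1}$$

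Irreducibility is over $\mathbb R$. If $p$ is irreducible, it divides every polynomial that vanishes on an $(n-1)$-dimensional piece of $\{p=0\}$.

### 2.2 Flat families and isoparametric submanifolds

**Definition 2.1.** Let $Q$ be a connected manifold and $\mathfrak a$ a Euclidean space with $\dim Q+\dim\mathfrak a=n$. An analytic map $\Psi:Q\times\mathfrak a\to V$ is a *flat family* if:

1. each $\Psi(q,\cdot)$ is a linear isometry onto a subspace $\Sigma_q$, called a *section*;
2. the derivative $B_a=\partial_q\Psi(q,a)$ maps $T_qQ$ into $\Sigma_q^\perp$, and is invertible for some $(q,a)$.

In local arguments we replace $Q$ by a small ball around a generic point. Then $\Psi$ is globally subanalytic, and for some $a^\circ$ the map $\Psi(\cdot,a^\circ)$ is an embedding whose parallel normal fields are the maps $\Psi(\cdot,a)$.

The operators $B_aB_{a^\circ}^{-1}$ are shape operators up to sign, so they commute by the Ricci equation. Their eigenvalues are linear forms $\eta$ in $a$, with $\eta(a^\circ)=1$. We may assume that these forms are analytic in $q$ and have constant multiplicities $m_\eta$. Then $\det d\Psi$ is a nonvanishing multiple of $\prod_\eta\eta(a)^{m_\eta}$.

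A function $f$ is *basic* on an open subset of $Q\times\mathfrak a$ if there $f\circ\Psi$ is locally a function $\varphi(a)$ of $a$ alone. If $f$ is analytic and $b=\nabla\varphi(a)$, then at regular points of $\Psi$
$$\nabla f=\Psi(q,b),\qquad \nabla^2f|_{\Sigma_q^\perp}=B_bB_a^{-1},\quad\text{with eigenvalues }\ \frac{\eta(b)}{\eta(a)}.\tag{2.2}$$

The submanifold $\Psi(Q,a^\circ)$ is *isoparametric* if the forms $\eta$ do not depend on $q$.

**Theorem 2.2** (Terng [19]; see also [16, Chapter 6]). *If $\Psi(Q,a^\circ)$ is isoparametric, then after shrinking $Q$, the map $\Psi$ extends to a surjective flat family with compact connected parameter space, again denoted $Q$. There is a finite reflection group $W$ of $\mathfrak a$ such that $\Psi(Q,a)$ and $\Psi(Q,a')$ are equal if $a'\in Wa$ and disjoint otherwise. For each $W$-invariant polynomial $\varphi$ there is a polynomial $f$ on $V$ with $f(\Psi(q,a))=\varphi(a)$.*

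We call the extended family an *isoparametric family*. The model case is $\Psi(q,a)=q\operatorname{diag}(a)q^\top$ on symmetric matrices, where $W$ is the symmetric group.

### 2.3 Two geometric lemmas

The first lemma is a form of the classical distinction between Dupin and non-Dupin focal points; compare [3].

**Lemma 2.3.** *Let $\pi:X\to V$ be analytic, with $\dim X=n$. Suppose that along a hypersurface $Z$ the map $d\pi$ has corank $m\ge1$ and $\det d\pi$ vanishes to order exactly $m$. After shrinking $Z$, the set $F=\pi(Z)$ is a submanifold and one of the following holds.*

*(a) $m=1$ and $\pi|_Z$ is an immersion.*

*(b) $F$ has codimension $m+1$, and near $Z$ we have $\pi=f+s\nu$, where $(f,\nu,s)$ is a local diffeomorphism to $N^1F\times\mathbb R$ and $Z=\{s=0\}$. Along $Z$, $\operatorname{im}d\pi=T_fF\oplus\mathbb R\nu$.*

For an analytic function $f$, let $\mathcal D(f)$ be the smallest involutive distribution containing $\operatorname{im}\nabla^2f$. It is defined at generic points.

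**Lemma 2.4.** *Let $f$ be analytic on an open subset of $V$, with $\langle\nabla f(x),x\rangle=f(x)$. On some smaller nonempty open set, $\mathcal D(f)$ is the distribution $\Sigma_q^\perp$ of a flat family.*

Both lemmas are proved in Appendix A.

## 3 Closed form projections

**Definition 3.1.** The projection $P_\Lambda$ has a *closed form* if there are finitely many rational maps $R_j$ such that, for every $x$ in a dense subset of $V$, we have $P_\Lambda(x)=R_j(x,\lambda(x))$ for some $j$.

By (2.1), this allows derivatives of eigenvalues, as well as maxima, minima and case distinctions.

Consider an isoparametric family all of whose sections contain $e$. Since $e\perp\operatorname{im}B_a$, we have $e=\Psi(q,\bar e)$ with $\bar e$ independent of $q$. The set $\Psi(Q,\bar e)$ is a point, so $W$ fixes $\bar e$.

**Definition 3.2.** For such a family and $v\in\mathfrak a$ with $\langle v,\bar e\rangle=1$, the *orbit polynomial* $p_v$ is defined by
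$$p_v(\Psi(q,a))=\prod_{u\in Wv}\langle u,a\rangle .$$

By Theorem 2.2, $p_v$ is a polynomial on $V$. It is hyperbolic along $e$, with eigenvalues $\langle u,a\rangle$.

For $x\in\Omega$, let $\Gamma(x)$ be the matrix with entries $\langle\nabla\lambda_i(x),\nabla\lambda_j(x)\rangle$.

**Theorem 3.3** (Classification). *Let $p$ be complete, irreducible and hyperbolic along $e$, of degree $d\ge2$. For any inner product on $V$, the following are equivalent.*

*(i) $P_\Lambda$ has a closed form.*

*(ii) For every $x$ in a dense subset of $V$, the path $t\mapsto P_\Lambda(x+te)$ is piecewise rational.*

*(iii) $\Gamma$ is locally constant on $\Omega$.*

*(iv) $p$ is an orbit polynomial.*

Condition (ii) holds for every formula that is piecewise rational in $x$ and $\lambda(x)$, with coefficients depending arbitrarily on $x$ modulo $\mathbb Re$. Hence no shift-invariant notion of eigenvector can produce further examples.

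The class in (iv) is well understood. Compact isoparametric submanifolds are products of irreducible ones [19]. The irreducible factors are round spheres, isoparametric hypersurfaces of spheres, or principal orbits of isotropy representations of symmetric spaces [20].

We first prove that (iv) implies (iii), and that (iii) implies (i) and (ii). For an orbit polynomial, the gradients of the eigenvalues near a regular value of $\Psi$ are the vectors $\Psi(q,u)$. Their inner products are constant, so (iii) follows by analyticity.

**Proposition 3.4** (The projection formula). *Let $p$ be square-free and hyperbolic, with $\Gamma$ locally constant. For $x\in\Omega$,*
$$P_\Lambda(x)=x+\sum_{i=1}^d\mu_i\nabla\lambda_i(x),\qquad \mu\in\operatorname*{argmin}_{\mu\in\mathbb R^d_+}\ \tfrac12\mu^\top\Gamma\mu+\lambda(x)^\top\mu .\tag{3.1}$$
*Moreover, (i) and (ii) hold.*

*Proof.* Put $c_i=\nabla\lambda_i(x)$ and let $\mu\in\mathbb R^d$. Near $x$, the gradient of $\sum_i\mu_i\lambda_i$ has constant length, so it is constant along its integral curves. The integral curve through $x$ is therefore $x+s\sum_i\mu_ic_i$, and along it $\lambda_j$ has derivative $(\Gamma\mu)_j$. Hence
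$$p\Big(x+s\sum_i\mu_ic_i-te\Big)=\prod_j\big(\lambda_j(x)+s(\Gamma\mu)_j-t\big)$$
for small $s$, and so for all $s$. In particular, the eigenvalues of $y=x+\sum_i\mu_ic_i$ are the numbers $\langle c_j,y\rangle$.

Now let $y$ be the projection of $x$ onto the polyhedral cone $\{y:\langle c_i,y\rangle\ge0\ \forall i\}$, which contains $\Lambda$. By duality, $y$ is the right side of (3.1). Its eigenvalues are nonnegative, so $y=P_\Lambda(x)$.

By Carathéodory's theorem we can choose $\mu$ with support $I$ such that $\Gamma_{II}$ is invertible. Complementary slackness gives $\mu_I=-\Gamma_{II}^{-1}\lambda_I(x)$. Since $\Omega$ has finitely many components, (i) holds. The $c_i$ do not change when $x$ is shifted along $e$, so the path in (ii) is piecewise affine. ∎

It remains to show that each of (i) and (ii) implies (iv).

## 4 The geometry of rational projection paths

We say that a map $P:V\to V$ satisfies **(R)** if there are an integer $\delta$ and an open dense set $U$ with the following property. The map $P$ is analytic on $U$, and for $x\in U$ each coordinate of $t\mapsto P(x+te)$ is rational of degree at most $\delta$ near $t=0$.

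An analytic germ $\phi(t)$ is rational of degree at most $\delta$ exactly when the Wronskian of the functions $t^j$ and $t^j\phi$, for $0\le j\le\delta$, vanishes identically. A translation of $t$ changes these functions by a unipotent matrix. So this Wronskian, denoted $\operatorname{Wr}(\phi)$, is a polynomial with constant coefficients in $\phi$ and its derivatives.

**Lemma 4.1.** *Each of (i) and (ii) implies that $P_\Lambda$ satisfies (R).*

*Proof.* The map $P_\Lambda$ is semialgebraic, so it is analytic on an open dense set $U\subseteq\Omega$.

Under (i), on each component of $U$ one of the formulas holds on a somewhere dense set. It then holds wherever it is defined in that component. Since $\lambda_i(x+te)=\lambda_i(x)+t$, we obtain (R).

Under (ii), each coordinate $P_j$ satisfies an equation $H(x,P_j(x))=0$ with $H$ a nonzero polynomial. Remove from $U$ the points where $H(x,\cdot)\equiv0$. By the rational root theorem, a rational germ $t\mapsto P_j(x+te)$ then has degree at most $\deg H$. Its Wronskian vanishes for a dense set of $x$, hence on all of $U$. ∎

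### 4.1 An obstruction from focal points

**Proposition 4.2.** *Let $S\subseteq V$ be a connected submanifold, and let $\pi:NS\to V$ be $\pi(y,\xi)=y+\xi$. Suppose that for some analytic local inverse of $\pi$, the coordinates of the foot point $y$ are rational of bounded degree along lines parallel to $e$. Then $A_\xi e^T=0$ for all $\xi\in NS$.*

*Proof.* The vector field $Y=(d\pi)^{-1}e$ is meromorphic on the connected manifold $NS$. The Wronskian of each coordinate of $y$, computed with the derivation $Y$, vanishes on an open set and hence everywhere. Thus $y$ is rational along every integral curve of $Y$ in the regular set of $\pi$.

Suppose that $A_\xi e^T\ne0$ somewhere. Choose such a point near which the eigenvalues of $A_\xi$ have constant multiplicities. Some eigenvalue $\kappa\ne0$ has an eigenspace $E$ that is not orthogonal to $e$. Rescale $\xi$ so that $\kappa=1$.

The set $Z=\{\kappa=1\}$ is a hypersurface, because $\kappa$ is homogeneous in $\xi$. Along $Z$ we have $\operatorname{im}d\pi=E^\perp$, so near our point
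$$e\notin\operatorname{im}d\pi\quad\text{on } Z.\tag{4.1}$$
Since $\det d\pi=\det(I-A_\xi)$, Lemma 2.3 applies with $m=\dim E$.

**Case (a).** By (4.1), $\pi$ is transversal to the line $f_0+\mathbb Re$ through a point $f_0\in F$. The preimage of this line is a regular curve $w(\sigma)$ with $w(0)\in Z$ and $\pi(w(\sigma))=f_0+t(\sigma)e$. Again by (4.1), $t'(0)=0$ and $w'(0)$ spans $\ker d\pi$. Hence $y'(0)\neq0$, and the curve leaves $Z$.

For small $\sigma>0$ we therefore have $y(\sigma)=R(t(\sigma))$ with $R$ rational. As $y$ is bounded, $R$ is regular at $0$. This gives $y'(0)=0$, a contradiction.

**Case (b).** We have $d(\tfrac12\|\xi\|^2)=\langle\xi,d\pi\rangle$. So on $Z$ the function $\frac12\|\xi\|^2$ depends only on $f$, and its gradient on $F$ is the component of $\xi$ tangent to $F$. Since $\xi\in\operatorname{im}d\pi$, the remaining component is $\beta\nu$, where $\beta$ also depends only on $f$. On the fibre of $Z$ over $f_0$ we get
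$$y=f_0-\xi=\text{const}-\beta\nu .$$
Here $\beta\neq0$, because $y$ determines the point of the fibre.

Fix $\nu_0$ in this fibre. Lift the curves $\tau\mapsto f_0+\varepsilon(\nu_0+\tau e)$ to $NS$, using the coordinates $(f,\nu,s)$. The lifts are analytic in $(\varepsilon,\tau)$ up to $\varepsilon=0$, where
$$f=f_0,\qquad s=0,\qquad \nu(\tau)=\frac{\nu_0+\tau e'}{\|\nu_0+\tau e'\|}.$$
Here $e'$ is the component of $e$ normal to $F$ at $f_0$.

For $\varepsilon>0$, the foot point is rational in $\tau$ of bounded degree. By continuity of the Wronskian, the same holds for $\varepsilon=0$. Hence $\|\nu_0+\tau e'\|$ is rational, which forces $e'\in\mathbb R\nu_0$. This contradicts (4.1). ∎

### 4.2 The largest eigenvalue

The induction in Section 5 needs a class of functions that is wider than the largest eigenvalues. Let $h:V\to\mathbb R$ be semialgebraic and sublinear, with $h(x+te)=h(x)+t$. Put $K=\partial h(0)$ and $C=\{h\le0\}$, and **assume that $P_C$ satisfies (R)**. The main example is $h=\lambda_1$, for which $C=-\Lambda$.

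Let $F$ be a connected submanifold such that $h|_F$ is analytic, and let $z$ be the gradient of $h|_F$. Then $\partial h(y)\subseteq z(y)+N_yF$ for $y\in F$. We call $F$ *full* if the set $\{(y,c):y\in F,\ c\in\partial h(y)\}$ has nonempty interior in the affine bundle $z+NF$.

**Lemma 4.3.** *If $F$ is full, then $\|z\|$ is constant, $\langle dz,\nu\rangle=0$ for all $\nu\in NF$, and $\langle z(y),y\rangle=h(y)$.*

*Proof.* By analyticity it suffices to work under the interior set in the definition. Every $c\in\partial h(y)$ satisfies $\langle c,y\rangle=h(y)$ and $\langle c,e\rangle=1$. These identities extend to the whole affine space $z+N_yF$. This proves the last claim, and shows that $e\in TF$ and $\langle z,e\rangle=1$. So $F$, $z$ and $NF$ are locally invariant under shifts along $e$.

Shift $F$ so that it meets $\{h=0\}$, and put $S=F\cap\{h=0\}$. Then $NS=NF\oplus\mathbb Rz$, and the part of $e$ normal to $S$ is $z/\|z\|^2$.

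For $y\in S$, $c\in\partial h(y)$ and $t>0$, we have $P_C(y+tc)=y$. The pairs $(y,tc)$ contain an open subset of $NS$. On it $\pi$ is injective, hence generically regular, so Proposition 4.2 applies. Differentiating $e=e^T+e^N$ along $S$ now shows that $z/\|z\|^2$ is parallel in $NS$. This gives the first two claims. ∎

**Definition 4.4.** A function $h$ as above is *admissible* if $K$ spans $V$ and, near every point where $h$ is differentiable, $h$ is analytic with $\|\nabla h\|=1$.

For admissible $h$, the set $K$ is the convex hull of
$$M=\{c\in K:\|c\|=1\}=\{x:\|x\|=h(x)=1\}.$$
At each $c\in M$, the function $h$ is differentiable with gradient $c$. Hence $M$ is a closed analytic subset of $V$.

**Proposition 4.5.** *Let $p$ be as in Theorem 3.3, and let $P_\Lambda$ satisfy (R). After rescaling the inner product, $h=\lambda_1$ is admissible.*

*Proof.* **Step 1: all gradients have length one.** Apply Lemma 4.3 to an open ball in $\Omega$. After rescaling, $\|\nabla\lambda_1\|=1$ there. By irreducibility, $p$ divides $\|\nabla p\|^2-(p^{(1)})^2$. So $\|\nabla\lambda_i\|=1$ on $\Omega$ for all $i$. It follows that $M=\{c\in K:\|c\|=1\}$ is the closure of $\bigcup_i\nabla\lambda_i(\Omega)$, and $K=\operatorname{conv}M$.

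The minors of $\nabla^2\lambda_i(x)$ are fixed rational functions of $x-\lambda_i(x)e$. By irreducibility, the generic rank of $\nabla^2\lambda_i$ is the same for all $i$ and all components of $\Omega$. This rank equals $\dim M$. For generic $x$, the set $M$ is therefore a manifold near each $\nabla\lambda_i(x)$, with tangent space $\operatorname{im}\nabla^2\lambda_i(x)$, which is orthogonal to $x$. Thus $\nabla\lambda_i(x)$ is a critical point of $\langle x,\cdot\rangle$ on $M$, with value $\lambda_i(x)$.

**Step 2: $h$ is differentiable near $M$.** Partition $V$ into finitely many connected semialgebraic submanifolds on which $h$ is analytic. On each full stratum $\|z\|$ is constant. Choose $\theta\in(0,1)$ larger than all those constants that are less than $1$.

By Minty's theorem the graph of $\partial h$ is homeomorphic to $V$. Its part over a stratum that is not full has dimension less than $n$. So its part over the full strata is dense.

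Suppose that $h$ is not differentiable at $x$, and pick $c\in\partial h(x)$ with $\|c\|<1$. Approximate $(x,c)$ by points $(y,c')$ of the graph over full strata. Then $\|z(y)\|\le\|c'\|<1$, so $h(y)=\langle z(y),y\rangle\le\theta\|y\|$. In the limit, $h(x)\le\theta\|x\|$.

Hence $h$ is differentiable on the open set $O=\{x:h(x)>\theta\|x\|\}$. Equivalently, every point of $O$ has a unique nearest point in $M$.

**Step 3: $M$ is a manifold.** Suppose that $\lambda_2(x)>\theta\|x\|$ for some $x$, which we may take generic. Put $c=\nabla\lambda_2(x)$ and scale $x$ so that $\lambda_2(x)=1$. Then $x=c+v$, with $v$ orthogonal to $c$ and to $T_cM$.

For $0\le t\le1$ we have $h(c+tv)\ge1>\theta\|c+tv\|$, so this segment lies in $O$. For small $t$, the point of $M$ nearest to $c+tv$ is $c$. By [6, Theorem 4.8(6)], this persists as long as the ray stays in the interior of the set of points with a unique nearest point. So $\lambda_1(x)=\langle c,x\rangle=\lambda_2(x)$, contradicting $x\in\Omega$.

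Thus $\lambda_1$ is simple on $O$. The map $\nabla h:O\to M$ is then an analytic retraction, so $M$ is a submanifold.

**Step 4: differentiability implies analyticity.** Let $h$ be differentiable at $y$, with gradient $c$. Suppose that $\lambda_2(y)=\lambda_1(y)$.

For $s>0$, the point $c$ is the unique maximizer of $\langle y+sc,\cdot\rangle$ on $M$, and it is nondegenerate. Take generic points $x_j\to y+sc$. The critical points $\nabla\lambda_1(x_j)$ and $\nabla\lambda_2(x_j)$ are distinct, and the first tend to $c$. By nondegeneracy, a subsequence of the second tends to a critical point $c_s\ne c$. Its value is $\lambda_2(y+sc)$, which tends to $h(y)$ as $s\downarrow0$. Hence $c_s\to c$.

We finish with a curve selection argument of Milnor [13]. There is an analytic arc $(s(\tau),c(\tau))$ starting at $(0,c)$ such that, for $\tau>0$, we have $s(\tau)>0$, $c(\tau)\in M\setminus\{c\}$ and
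$$\langle y,c'(\tau)\rangle+s(\tau)\langle c,c'(\tau)\rangle=0 .$$
Both $\langle y,c(\tau)\rangle$ and $\langle c,c(\tau)\rangle$ have a strict maximum at $\tau=0$. Their derivatives are therefore negative for small $\tau>0$, a contradiction. So $\lambda_1(y)$ is simple, and $h$ is analytic near $y$. ∎

### 4.3 Where two eigenvalues meet

Let $h$ be admissible. Let $F$ be a submanifold such that $h|_F$ is analytic and $h$ is not differentiable at any point of $F$. Since $K$ lies in the unit ball, $\rho=(1-\|z\|^2)^{1/2}$ is positive on $F$.

**Lemma 4.6.** *Suppose that $F$ is a hypersurface, or that $z+\rho\nu\in\partial h(y)$ for all $(y,\nu)$ in a nonempty open subset of $N^1F$. After shrinking $F$, the function $\rho$ is constant and*
$$h(y+s\nu)=h(y)+\rho|s|\qquad\text{for all }(y,\nu)\in N^1F\text{ and small }s.$$
*Moreover, the function $g(y+s\nu)=h(y)-\rho|s|$ satisfies $\nabla^2h\,\nabla g=0$ off $F$.*

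*Proof.* We first show that $z+\rho\nu\in\partial h(y)$ for every unit normal $\nu$. If $F$ is a hypersurface, then $\partial h(y)$ is a segment with endpoints in $M$, and the claim follows. Otherwise, shrink $F$ to lie under the given open set. The normals in question form a closed analytic subset of a connected sphere, with nonempty interior, so they fill the sphere.

Thus $F$ is full. By Lemma 4.3, $\rho$ is constant and $dz$ is orthogonal to $z$ and to $NF$. Since $z$ is a gradient on $F$, its integral curves are straight lines, and $z$ and $NF$ are constant along them.

For $s>0$, put $\sigma=s/\rho$, $y'=y-\sigma z$ and $c=z+\rho\nu\in\partial h(y')$. Then $y+s\nu=y'+\sigma c$. As $h$ is $1$-Lipschitz and $\|c\|=1$,
$$h(y+s\nu)=h(y')+\sigma=h(y)-\sigma\|z\|^2+\sigma=h(y)+\rho s .$$

Differentiating and using $\langle z,d\nu\rangle=0$, we get $\nabla h=z+\rho\nu$ and $\nabla g=z-\rho\nu$ for $s>0$. The differential $dz+\rho\,d\nu$ is orthogonal to both $z$ and $\nu$, which proves the last claim. ∎

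## 5 From rational paths to isoparametric submanifolds

Lemma 2.4 gives a flat family for which $h$ is basic on a small open set. The difficulty is to carry this property across the points where $h$ is not differentiable. Choosing the family with the fewest parameters makes this possible.

### 5.1 Reduction to a section

**Proposition 5.1.** *Let $h$ be admissible and not piecewise linear. There is a flat family with $\dim Q\ge1$ such that every section contains $e$ and $h(\Psi(q,a))$ is independent of $q$.*

*Proof.* Given a flat family, put $\tilde h=h\circ\Psi$. Let $\Delta$ be the preimage of the set where $h$ is not differentiable. It is closed and nowhere dense. We call the components of its complement *cells*. The function $\tilde h$ is analytic on each cell, and we call a cell *basic* if $h$ is basic on it.

Let $\mathfrak a_0$ be the subspace of those $a$ for which $\Psi(\cdot,a)$ is constant, and let $\mathfrak a_1=\mathfrak a_0^\perp$. On the cells, put $b=\nabla_a\tilde h$ and let $\bar b$ be its component in $\mathfrak a_1$. A basic cell is *active* if $\bar b\not\equiv0$ on it. By (2.2), this means that $\nabla^2h$ does not vanish identically on $\Sigma_q^\perp$.

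Since $h$ is not piecewise linear, $\nabla^2h\ne0$ on some open set. There $\nabla^2h\,\nabla h=0$, so $\mathcal D(h)$ annihilates $h$. Lemma 2.4 therefore gives a flat family with an active cell. **Among all flat families with an active cell, choose one with $\dim Q$ minimal.** Note that $\dim Q\ge1$. After shrinking $Q$, an active cell contains some $Q\times\{a_0\}$, on which $\bar b=\bar b_0\ne0$. We will show that every cell is basic.

**Step 1: a consequence of minimality.** *Let $U$ be a connected open subset of an active cell on which $\Psi$ is a diffeomorphism. If $g$ is analytic on $\Psi(U)$ and $\nabla^2h\,\nabla g=0$, then $g$ is basic on $U$.*

Choose a point of $U$ whose gradient $b_*$ is not in $\mathfrak a_0$, and near which $B_{b_*}$ has constant nonzero rank. Define $\ell$ on $\Psi(U)$ by $\ell(\Psi(q,a))=\langle b_*,a\rangle$. The image of $\nabla^2\ell$ is the sum of the common eigenspaces with $\eta(b_*)\neq0$. By (2.2), near the chosen point $\nabla^2h$ maps this space bijectively onto itself.

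Apply Lemma 2.4 to $\ell$. We get a flat family with distribution $\mathcal D(\ell)\subseteq\Sigma_q^\perp$. This distribution annihilates $h$, and $\nabla^2h$ does not vanish on it, so the new family has an active cell. By minimality, $\mathcal D(\ell)=\Sigma_q^\perp$.

Finally, $g$ is annihilated by $\operatorname{im}\nabla^2h\supseteq\operatorname{im}\nabla^2\ell$, hence by $\mathcal D(\ell)$. So $g$ is basic on an open set, and on $U$ by analyticity.

Taking $g=\langle e,\cdot\rangle$, we see that every section contains $e$.

**Step 2: crossing a hypersurface.** *Suppose that $\Delta$ locally coincides with a hypersurface $Z$, and that the cell on one side is active. Then the cell on the other side is basic.*

We may shrink $Z$. If $\Psi$ is singular along $Z$, then generically exactly one form $\eta$ vanishes there, so Lemma 2.3 applies. In all cases we may assume that $F=\Psi(Z)$ is a submanifold, that $h|_F$ is analytic, and that $\Psi=f+s\nu$ near $Z$ with $f,\nu,s$ analytic. Either $F$ is a hypersurface, or we are in case (b) of Lemma 2.3.

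In case (b), approach a point of $Z$ from the basic side. By (2.2), a limit of gradients is a unit vector in $\partial h(f)\cap\Sigma_q$. Since $\Sigma_q\subseteq\operatorname{im}d\Psi=T_fF\oplus\mathbb R\nu$, this vector is $z\pm\rho\nu$. Each sign defines a closed condition, so one of them holds on an open set of pairs $(f,\nu)$.

Lemma 4.6 thus applies in both cases. Near a point of $Z$,
$$\tilde h=\max(g_+,g_-),\qquad g_\pm=h(f)\pm\rho s,$$
and both $g_\pm$ are analytic. On an open subset of the active side, one of them equals $\tilde h$. The other equals $g\circ\Psi$, with $g$ as in Lemma 4.6. By Step 1, both are independent of $q$ there. By analyticity they are independent of $q$ on both sides of $Z$, and so is $\tilde h$.

**Step 3: cells with $\bar b\not\equiv0$.** Call a point *good* if it lies in a basic cell. We claim:

(∗) *Suppose that two points of cells have the same $q$, and that their vectors $\bar b$ are nonzero and not oppositely directed. If one point is good, then so is the other.*

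Choose $w\in\mathfrak a_1$ having positive inner product with both vectors. By sublinearity, $\tilde h(q,w)>0$, and this remains true on a small ball $Q'$ around $q$. Let $O_w\subseteq Q'\times\mathfrak a$ be the set where the left derivative of $\tilde h$ along $w$ is positive.

By convexity in $a$, the set $O_w$ is open and meets each line parallel to $w$ in a nonempty half-line or in the whole line. Hence $O_w$ is connected. It contains both points, and every basic cell meeting it is active. Outside a closed set of codimension at least two, $\Delta$ is a hypersurface. We can therefore join the two points inside $O_w$ by a path with finitely many crossings as in Step 2. This proves (∗).

Fix a generic $q$, so that the cells are dense in $\{q\}\times\mathfrak a$. The point $(q,a_0)$ is good. By (∗), all points over $q$ with $\bar b\neq0$ are good, provided some good point over $q$ has $\bar b\notin\mathbb R_+\bar b_0$. We now find such a point.

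Suppose that $\dim\mathfrak a_1\ge2$. Since $K$ spans $V$, the vectors $b$ over $q$ span $\mathfrak a$. Some point therefore has $\bar b\notin\mathbb R\bar b_0$, and it is good by (∗).

Suppose that $\dim\mathfrak a_1=1$. The space $V_1=\Psi(q,\mathfrak a_0)^\perp$ is independent of $q$ and has dimension $\dim Q+1\ge2$. Being basic now means being locally invariant under $SO(V_1)$. This invariance holds on the whole component $\mathcal U$ of the differentiability set of $h$ that contains $x=\Psi(q,a_0)$.

Let $c=\nabla h(x)\in M\cap\Sigma_q$. It is the only subgradient at each point of the segment $[x,c]$, so $c\in\mathcal U$. The points of the orbit $SO(V_1)c$ lying in $M\cap\mathcal U$ form an open and closed subset of the orbit, hence all of it. So $M\cap\mathcal U$ contains the point $c'\in\Sigma_q$ obtained by changing the sign of the $V_1$-component of $c$. Since $\nabla h(c')=c'$, this gives a good point with $\bar b=-\bar b_0$.

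Thus every cell with $\bar b\not\equiv0$ is basic, and hence active.

**Step 4: cells with $\bar b\equiv0$.** Let $(q,a)$ lie in such a cell, and put $w=\bar b_0$. The convex function $s\mapsto\tilde h(q,a+sw)$ is constant near $0$ and tends to $+\infty$. Let $[0,s^*]$ be the maximal interval starting at $0$ on which it is constant.

For $0<s<s^*$, every subgradient of $h$ at $\Psi(q,a+sw)$ is orthogonal to $\Psi(q,w)$. It is therefore also a subgradient at $\Psi(q,a)$, and so it is unique. Hence the segment stays in the cell until $s^*$. Its endpoint lies in $\Delta$ and in the closure of $O_w$.

As $(q,a)$ varies, these endpoints form a set of dimension $n-1$. At one of them, $\Delta$ is locally a hypersurface. Our cell lies on one side, and a cell meeting $O_w$ lies on the other. The latter is active by Step 3, so our cell is basic by Step 2.

We have shown that $\partial_q\tilde h=0$ almost everywhere. Since $\tilde h$ is locally Lipschitz, it is independent of $q$. ∎

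**Proposition 5.2.** *If $h$ is admissible, there is a flat family whose sections contain $e$ and such that*
$$h(\Psi(q,a))=\max_{b\in\mathcal B}\langle b,a\rangle,$$
*where $\mathcal B$ is a finite set spanning $\mathfrak a$.*

*Proof.* We use induction on $\dim V$. If $h$ is piecewise linear, take $Q$ to be a point. Otherwise, let $\Psi$ be given by Proposition 5.1, and let $\Sigma$ be a generic section. We claim that $h|_\Sigma$ is admissible.

By (2.2), $\nabla h(y)\in\Sigma$ for generic $y\in\Sigma$. Passing to limits, every $y\in\Sigma$ has a subgradient $c_y\in M\cap\Sigma$. Taking $y=P_\Sigma x$, we get $h(x)\ge\langle c_y,x\rangle=h(P_\Sigma x)$ for all $x\in V$. Hence $P_\Sigma C\subseteq C$, and $P_C$ restricts on $\Sigma$ to $P_{C\cap\Sigma}$. This restriction satisfies (R), because $\Sigma$ is generic and contains $e$.

The subdifferential of $h|_\Sigma$ at $0$ is $P_\Sigma K$, which spans $\Sigma$. If $h|_\Sigma$ is differentiable at $y$, then every element of $\partial h(y)$ projects to the unit vector $c_y$, and so equals $c_y$. Thus $h$ is differentiable at $y$, hence analytic near $y$. This proves the claim.

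Identify $\Sigma$ with $\mathfrak a$, and let $\Psi'$ be the family given by induction. Then
$$((q,q'),a)\mapsto\Psi(q,\Psi'(q',a))$$
is a flat family with the required properties. ∎

### 5.2 Proof of Theorem 3.3

Assume (i) or (ii). By Lemma 4.1 and Proposition 4.5, Proposition 5.2 applies to $h=\lambda_1$. The rescaling of the inner product affects none of (i)–(iv). Write $\varphi(a)=\max_{b\in\mathcal B}\langle b,a\rangle$.

We first show that the family is isoparametric. Fix $q$ and one of the forms $\eta$, and put $H=\ker\eta$. Suppose that $H$ meets the open region where $b$ is the unique maximizer. In that region there are regular points of $\Psi$ with either sign of $\eta(a)$. By (2.2) and the convexity of $h$, we have $\eta(b)/\eta(a)\ge0$ at all of them. So $b\in H$.

Suppose that $H$ is not one of the hyperplanes $(b-b')^\perp$ with $b\ne b'$ in $\mathcal B$. Then generic points of $H$ have a unique maximizer, so
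$$\varphi|_H=\max_{b\in\mathcal B\cap H}\langle b,\cdot\rangle .$$
It follows that $\mathcal B\cap H$ spans $H$. Otherwise some nonzero $a\in H$ would satisfy $\varphi(a)=\varphi(-a)=0$, although $\mathcal B$ spans $\mathfrak a$.

In either case $H$ belongs to a finite list determined by $\mathcal B$. Since $\eta(a^\circ)=1$ and $\eta$ is continuous in $q$, the form $\eta$ is constant. By Theorem 2.2, $\Psi$ extends to an isoparametric family. By analyticity, all its sections contain $e$.

Let $v$ be a vertex of $\operatorname{conv}\mathcal B$. Then $\langle v,\bar e\rangle=1$, and $\lambda_1\circ\Psi=\langle v,a\rangle$ on an open set invariant under shifts along $\bar e$. Hence $p_v$ vanishes on an $(n-1)$-dimensional piece of $\{p=0\}$, and $p$ divides $p_v$.

For each $q$, the polynomial $p(\Psi(q,\cdot))$ is therefore the product of the forms $\langle u,\cdot\rangle$ over a nonempty subset of $Wv$. Since $Q$ is connected, this subset does not depend on $q$. So $p$ is constant on each set $\Psi(Q,a)$, and the subset is $W$-invariant. It is thus all of $Wv$, and $p=p_v$. ∎

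## 6 Consequences and examples

### 6.1 Derivative relaxations

The classification gives an obstruction that depends on neither the inner product nor the hyperbolic direction.

**Corollary 6.1.** *Let $p$ be complete, irreducible and hyperbolic, of degree at least three. Suppose that some extreme ray of $\Lambda$ is spanned by a point with a simple zero eigenvalue. Then $P_\Lambda$ has no closed form, for any inner product and any $e\in\operatorname{int}\Lambda$.*

*Proof.* Otherwise $p=p_v$. The orbit $Wv$ has at least three points, and it lies in a sphere and in the hyperplane $\langle\cdot,\bar e\rangle=1$. Hence $\dim\mathfrak a\ge3$.

Write the given point as $\Psi(q,a)$. The multiplicity of its zero eigenvalue does not depend on $e$ [17]. So $\langle u,a\rangle$ vanishes for one $u\in Wv$ and is positive for the others. A neighbourhood of $a$ in $u^\perp$ is then mapped into $\Lambda$. Since $\dim u^\perp\ge2$, the point does not span an extreme ray. ∎

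Let $p^{(k)}$ be the $k$-th derivative of $p$ along $e$, and let $\Lambda^{(k)}$ be its hyperbolicity cone.

**Corollary 6.2.** *Let $p$ be complete and hyperbolic of degree $d$, let $1\le k\le d-3$, and suppose that $p^{(k)}$ is irreducible. Then the projection onto $\Lambda^{(k)}$ has no closed form, for any inner product and any hyperbolic direction. This applies to the $k$-th derivative relaxations of $\mathbb R^d_+$ and $\mathcal S^d_+$ for all $1\le k\le d-3$.*

*Proof.* We use three facts from [17]. The cone $\Lambda^{(k)}$ is pointed. Its boundary points outside $\Lambda$ span extreme rays. Its boundary points in $\Lambda$ are zeros of $p$ of multiplicity at least $k+1$.

If the latter points had dimension $n-1$, then $(p^{(k)})^{k+1}$ would divide $p$. This is impossible, since $(k+1)(d-k)>d$. So Corollary 6.1 applies at a generic boundary point.

For the orthant, $p^{(k)}$ is a multiple of the elementary symmetric polynomial of degree $d-k$. It is multi-affine, so a factorization would split the variables into two sets, with every monomial having the same degree in the first set. This is false, so $p^{(k)}$ is irreducible. For the semidefinite cone, restrict to diagonal matrices. ∎

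For the orthant the range of $k$ is sharp. The values $k=0$, $d-2$ and $d-1$ give the orthant, a circular cone and a half-space.

### 6.2 Cones with a closed form

Orbit polynomials need not define symmetric cones. For example, the product of all sums of $k$ eigenvalues of a symmetric matrix is an orbit polynomial. Its cone consists of the matrices whose $k$ smallest eigenvalues have a nonnegative sum. The next family does not in general come from a group action.

**Example 6.3.** Let $E_0,\dots,E_m$ be symmetric matrices of size $2l$ with $E_iE_j+E_jE_i=2\delta_{ij}I$, where $1\le m<l-1$. On $\mathbb R\times\mathbb R^{2l}$, put
$$w(x)=\Big(\sum_i\langle E_ix,x\rangle^2\Big)^{1/2},\qquad p(t,x)=t^4-t^2\|x\|^2+\tfrac14\big(\|x\|^4-w(x)^2\big).$$
For generic $x$, the matrix $E=\sum_i\langle E_ix,x\rangle E_i/w(x)$ is a symmetric involution. Put $x_\pm=(x\pm Ex)/2$ and $s_\pm=\|x_\pm\|$, so that $s_\pm^2=(\|x\|^2\pm w(x))/2$.

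The eigenvalues along $e=(1,0)$ are $t\pm s_+$ and $t\pm s_-$. The gradients $\nabla s_\pm=x_\pm/s_\pm$ are orthonormal, so Proposition 3.4 applies. It gives
$$P_\Lambda(t,x)=\Big(\tau,\ \sum_\pm\min(1,\tau/s_\pm)\,x_\pm\Big),\qquad \tau=\max\Big\{0,\ t,\ \frac{t+s_+}2,\ \frac{t+s_++s_-}3\Big\}.$$
The underlying isoparametric hypersurfaces are those of Ferus, Karcher and Münzner [7], infinitely many of which are inhomogeneous.

### 6.3 Limitations and further discussion

Irreducibility cannot be dropped from Theorem 3.3. The polynomial $(t^2-x^2-y^2)(t-2x)$, with $e=(1,0,0)$, defines a circular cone cut by a half-space. Each value of the projection is the point itself, or its projection onto the circular cone, the plane or one of two rays. So there is a closed form, but $\Gamma$ is not locally constant. Lemma 4.3 still gives necessary conditions for reducible polynomials.

Our notion of closed form does not allow arbitrary radicals. For instance, projecting onto an elliptic cone in $\mathbb R^3$ reduces to a quartic equation. We make no claim about solvability by radicals.

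## 7 Conclusion

For an irreducible hyperbolic polynomial, the eigenvalues give a piecewise rational projection formula exactly when the polynomial comes from an isoparametric family. In that case the projection reduces to the quadratic program (3.1). The derivative relaxations of degree at least three used in the experiments of [14] all lie outside this class. The corresponding classifications for reducible polynomials and for formulas with radicals are not settled here.

## Appendix A: Omitted proofs

### A.1 Proof of Lemma 2.3

Let $r$ be a local defining function of $Z$.

Suppose that $\ker d\pi\not\subseteq TZ$ at some point. Near it, $\pi|_Z$ has constant rank $n-m$. So $F$ has codimension $m$ and $TF=\operatorname{im}d\pi$. The pullbacks of $m$ local defining functions of $F$ are then divisible by $r^2$, and the wedge product of their differentials is divisible by $r^{2m-1}$. Hence $2m-1\le m$, which gives (a).

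Otherwise $\pi|_Z$ has constant rank $n-m-1$. In a tubular neighbourhood of $F$, write $\pi=f+ru$, with $f\in F$ and $u\in N_fF$ analytic. Since $d\pi$ has rank $n-m$ along $Z$, the vector $u$ does not vanish there. Put $\nu=u/\|u\|$ and $s=r\|u\|$.

The Jacobian of the map $(f,\nu,s)\mapsto f+s\nu$ on $N^1F\times\mathbb R$ vanishes to order exactly $m$ at $s=0$. So does $\det d\pi$ along $Z$. Therefore the lift $(f,\nu,s)$ has nonzero Jacobian, which gives (b). ∎

### A.2 Proof of Lemma 2.4

This is the holonomy tube construction of [9]; see also [2].

Shrink the domain so that $\nabla f$ has constant rank and maps onto a connected, simply connected submanifold $S$. Since $\nabla^2f(x)\,x=0$, the map $x\mapsto(\nabla f(x),x)$ takes values in $NS$. It is an open embedding, and it identifies $\operatorname{im}\nabla^2f=TS$ with the horizontal distribution of the normal connection.

Let $G$ be the normal holonomy group at a point $c\in S$. By Olmos' theorem [15], $G$ is compact and acts on the orthogonal complement of its fixed space as the isotropy representation of a symmetric space. Choose $(c,x_0)$ in the image of the embedding with $Gx_0$ a principal orbit, and let $\mathfrak a$ be the normal space to $Gx_0$ in $N_cS$ at $x_0$. The stabilizer $G_{x_0}$ fixes $\mathfrak a$ pointwise. Since the action is polar, every orbit meets $\mathfrak a$ orthogonally.

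Let $\mathcal P$ be the bundle of normal parallel transports $\tau$ starting at $c$. Put
$$Q=\mathcal P/G_{x_0},\qquad \Psi([\tau],a)=\tau a .$$
Horizontal derivatives of $\Psi$ are tangent to $S$, and vertical derivatives are tangent to holonomy orbits. Both are orthogonal to the section $\tau\mathfrak a$. Moreover, $\Psi$ is regular at $([\mathrm{id}],x_0)$. So $\Psi$ is a flat family.

For an analytic connection, the infinitesimal and restricted holonomy groups agree [10, Chapter II, Theorem 10.8]. Hence the horizontal distribution generates $TQ$ under brackets, and $\mathcal D(f)=\Sigma_q^\perp$ near $x_0$. ∎
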